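\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{\pm1\}^T}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Init}{\textbf{Initialize}}
\newcommand{\St}{\textbf{State}}
\newcommand{\Out}{\textbf{Out}}
\newcommand{\Est}{\textbf{Estimate}}
\newcommand{\cnz}{\textsc{CountNonZero}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\bias}{bias}

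\title{A Dichotomy for Local Pan-Privacy:\\ Randomized Response or Public-Key Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local pan-privacy, introduced by \citet{FMRT25}, asks that a device's stream of events stay differentially private against an intruder who reads the device's memory after every step. We ask which statistics of the stream need cryptography in this model, and whether anything weaker than public-key encryption is ever of use. We answer both questions for all statistics at once, up to a polynomial in the number of devices. Every efficient, computationally $\eps$-locally pan-private algorithm either yields a (non-uniform, infinitely-often) public-key encryption scheme, or is matched in accuracy by applying randomized response at a few randomly chosen time steps. The statistics that need no cryptography are those approximated by polynomials of degree $O(\log\lambda/\log\log\lambda)$ and weight $\poly(\lambda)$, where $\lambda$ is the security parameter. For counting the devices on which an event occurred, standard public-key encryption becomes necessary just when the stream length outgrows $(\log\lambda/\log\log\lambda)^2$, regardless of how much memory the device has.
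\end{abstract}

\section{Introduction}

A telemetry system that runs on shared devices has two observers to worry about. One is the server, which receives the reports. The other is the next person to use the device, who can read whatever was stored in order to prepare them. \citet{FMRT25} formalized protection against the second observer as \emph{local pan-privacy}. Each of $n$ devices reads a stream $x$ of $T$ bits, and the entire sequence of its memory states must be $\eps$-differentially private with respect to any change of the stream. The server wants to estimate $\sum_i f(x^{(i)})$ for a statistic $f$. Their main example is \cnz, where $f$ indicates that the event of interest occurred at least once.

They show that information-theoretic privacy forces error $\Omega(\sqrt{nT})$ for \cnz, and that rerandomizable public-key encryption restores the usual $O(\sqrt n)$. They also prove two converses for this statistic. An accurate algorithm that is computationally private with $\eps=0$ implies public-key encryption. For $\eps\in(0,1)$, they obtain a secure scheme if the algorithm has a time-independent update rule, uses logarithmic space, and handles streams of superpolynomial length.

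When $\eps>0$, the need for cryptography depends on the statistic. The mean number of events can be estimated to constant accuracy from $O(T^2)$ devices with no cryptography: each device picks one time step and stores a randomized response of that bit. The same method solves \cnz\ on streams with at most one event, which are the hard instances of \citet{FMRT25}. More generally, a device can estimate a polynomial in its stream by picking a monomial and storing a randomized response of each of its variables. We call this \emph{sampled randomized response}.

One would expect a range of possibilities between this algorithm and public-key encryption. A device could choose adaptively where to spend its privacy budget, or use approximate rather than pure privacy. It could store commitments or pseudorandom masks, and these might help for some statistics while failing for others. We therefore ask: \emph{which statistics need public-key encryption, and is there any statistic for which something weaker helps?} Our main result is that, up to a polynomial in the number of devices, there is nothing in between.

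\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $f$ be any statistic with values in $[0,1]$ and let $\eps$ be any constant. Suppose that an efficient, computationally $\eps$-locally pan-private algorithm estimates the average of $f$ over $n\ge\lambda$ devices with expected error $\alpha$. Then either sampled randomized response achieves error $\alpha+1/n$ with $n^{O(1)}$ devices and pure information-theoretic privacy, or the algorithm can be turned into a non-uniform public-key encryption scheme that is secure for infinitely many $\lambda$.
\end{theorem}

The exponent is an absolute constant. The memory and the update rules are arbitrary, and $\eps$ may even be as large as $(\log\lambda)^{0.99}$. Conversely, a standard use of garbled circuits shows that ordinary public-key encryption suffices for every efficiently computable statistic (Theorem~\ref{thm:garble}). Together these give a classification. The weight of a polynomial over $\cube$ is the sum of the absolute values of its coefficients.

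\begin{theorem}[Informal version of Corollaries~\ref{cor:uncond} and~\ref{cor:class}]
A statistic can be estimated from polynomially many devices under information-theoretic local pan-privacy, pure or approximate, if and only if it is approximated by polynomials of degree $O(\log\lambda/\log\log\lambda)$ and weight $\poly(\lambda)$. For every other efficiently computable statistic, a computationally private algorithm follows from public-key encryption and implies its non-uniform, infinitely-often version.
\end{theorem}

The two qualifiers are there because a general $f$ may be hard for only some $\lambda$, on inputs that are hard to find. They disappear for the counting tasks of \citet{FMRT25}, and we can say where the need for encryption begins.

\begin{theorem}[Informal version of Theorem~\ref{thm:count}]
Consider \cnz\ with error $n/4$, constant $\eps>0$ and polynomially many devices. If $T=O((\log\lambda/\log\log\lambda)^2)$, no cryptography is needed. If $T=\omega((\log\lambda/\log\log\lambda)^2)$, a computationally $\eps$-locally pan-private algorithm exists if and only if public-key encryption exists.
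\end{theorem}

These results rest on an unconditional fact about intruders (Theorem~\ref{thm:structure}). Fix an efficient test on the state sequence, and let $F(x)$ be its acceptance probability on stream $x$. Then $F$ is close to a polynomial of small degree and weight, with bounds that do not depend on the running time of the test. If $f$ is far from such polynomials, duality gives two distributions on streams that the server can tell apart and the intruder cannot. They serve as encryptions of $0$ and $1$.

For pure information-theoretic privacy there is a direct reason for this structure. The likelihood of a state sequence is proportional to a product $\prod_t(1+a_tx_t)$, and privacy makes the $a_t$ small. Under computational privacy the state may determine the stream, so the true likelihoods are useless. We instead let the intruder compute substitutes for the $a_t$, by rerunning each update on both possible inputs. The difficulty is a circularity: to show that the substitutes are small one wants them to fool tests that are defined using the substitutes themselves, and the obvious recursion has size exponential in $T$. We avoid the recursion by tracking only two real numbers per step and turning them into bets. Privacy says that bets which are fair on one stream cannot be very profitable on another, and this turns out to be enough.

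\subsection{Related Work}

Pan-privacy is due to \citet{DNPRY10}, and \citet{AJM20} relate its many-intrusion version to sequentially interactive local privacy. The work closest to ours is \citet{FMRT25}. From it we take the model, and the idea of encrypting by simulating devices and decrypting by running the server.

Computational differential privacy was studied by \citet{MPRV09}, who connect it to the dense model theorem \citep{RTTV08}. That theorem replaces a pair of output distributions by statistically private ones, but the replacements need not come from a streaming algorithm, and the streaming structure is the only obstacle in our setting. The same issue prevents us from using the known conversions for a trusted curator \citep{GKY11,BCV16}. In the two-party model, non-trivial private protocols for XOR imply infinitely-often key agreement \citep{HNOSS18} and in fact oblivious transfer \citep{HMSS19}. Accurate protocols for the inner product imply key agreement \citep{HMST22}. These results concern particular functions, and \citet{HMST22} leave a characterization of all functions open. We obtain such a characterization in a different model, and do not resolve the two-party question.

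Several of our tools have earlier sources. That an adversary in a one-pass protocol can try out all continuations is central to \citet{HLP11}. Our bets are test martingales in the sense of \citet{Ville39}. The duality between polynomial approximation and indistinguishable distributions is developed by \citet{BIVW16} and \citet{BMTW19}. Lemma~\ref{lem:moment} is a simple variant of the martingale argument of \citet{GTW21} for noisy decision trees. Complex analysis is used to undo noise in population recovery \citep{PSW17,DOS20}, and polynomial approximation is used for private query release by \citet{TUV12}.

\subsection*{Organization:}
Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:structure} proves the structure theorem for intruders. Section~\ref{sec:algs} gives the two algorithms that form the two sides of the dichotomy, and Section~\ref{sec:pke} proves the dichotomy and its consequences. Section~\ref{sec:conc} lists open problems.

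\section{Definitions and Preliminaries}
\label{sec:prelims}

We write streams as $x\in\cube$. All objects depend on a security parameter $\lambda$, and both $T$ and $n$ are at most $\poly(\lambda)$. Throughout, $\Lambda=\ln\lambda$. \emph{Efficient} means computable by randomized circuits of size $\poly(\lambda)$, and we say \emph{uniform} when we mean a polynomial-time machine. Adversaries are always non-uniform. We ignore the exponentially small errors that come from sampling with fair coins.

An \emph{estimation algorithm} consists of the following procedures. First, $\Init$ outputs a string $pk$ and a server secret $sk$. Device $i$ starts in state $s_0=(pk,i)$ and updates $s_t\gets\St_t(x_t;s_{t-1})$, using fresh randomness at each step. We write $\St(x)=(s_0,\ldots,s_T)$. The device sends $\Out(s_T)$, and $\Est$ maps $sk$ and the $n$ messages to a number $\hat S$, which we may clip to $[0,n]$.

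\begin{definition}[Accuracy]
A \emph{statistic} is a function $f:\cA\to[0,1]$ on a nonempty set $\cA\subseteq\cube$. An algorithm has \emph{relative error} $\alpha$ for $f$ if $\E|\hat S-\sum_i f(x^{(i)})|\le\alpha n$ for all $x^{(1)},\ldots,x^{(n)}\in\cA$.
\end{definition}

\begin{definition}[Local pan-privacy, \citealp{FMRT25}]
\label{def:lpp}
An algorithm is \emph{computationally $\eps$-locally pan-private} if for every polynomial $q$ there is a negligible $\delta$ such that, for every device, every circuit $B$ of size at most $q(\lambda)$, and all $x,x'\in\cube$,
\begin{equation}
\label{eq:privacy}
\Pr[B(\St(x'))=1]\le e^{\eps}\Pr[B(\St(x))=1]+\delta(\lambda).
\end{equation}
It is \emph{$(\eps,\delta)$-locally pan-private} if \eqref{eq:privacy} holds for all functions $B$, and \emph{$\eps$-locally pan-private} if moreover $\delta=0$.
\end{definition}

\begin{remark}
(a) By averaging, \eqref{eq:privacy} also holds when $x'$ is uniformly random. By integrating over thresholds, it holds for the expectations of circuits with rational outputs in $[0,1]$. (b) Independent initialization of each device is the special case in which $pk$ lists all initial states; an intruder can sample the other entries on its own. (c) We require no privacy from the server. Our necessity results therefore cover the trusted-server, aggregator and two-server models, with $sk$ containing the secrets of all servers. (d) Accuracy is required only on $\cA$, while privacy is required for all streams.
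\end{remark}

For a set $I$ of security parameters, \emph{public-key encryption on $I$} is an efficient bit encryption scheme whose decryption error is negligible along $\lambda\in I$, as is the advantage of every efficient adversary in telling an encryption of $0$ from one of $1$ given the public key. The scheme is \emph{infinitely-often} secure if $I$ is infinite. The standard notion is a uniform scheme with $I$ containing all large $\lambda$. We use the non-uniform XOR lemma in the following form.

\begin{lemma}[Yao; see \citealp{GNW11}]
\label{lem:xor}
Let $(C,b)$ be a jointly distributed string of polynomial length and a bit. Suppose that every efficient adversary predicts $b$ from $C$ with probability at most $3/4$ for all large $\lambda\in I$. Then, for $\lambda$ independent copies, every efficient adversary has negligible advantage along $I$ in predicting $b_1\oplus\cdots\oplus b_\lambda$ from $C_1,\ldots,C_\lambda$.
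\end{lemma}

We next set up polynomial approximation. Write $x^S=\prod_{t\in S}x_t$. The \emph{weight} of $p=\sum_S p_Sx^S$ is $\|p\|=\sum_S|p_S|$, and $\cP(d,W)$ is the set of multilinear polynomials of degree at most $d$ and weight at most $W$. For $g:\cA\to[0,1]$ and a finitely supported signed measure $\psi$, let
\[
\err_{d,W}(g)=\min_{p\in\cP(d,W)}\max_{x\in\cA}|g(x)-p(x)|,\qquad
\ip{\psi}{g}=\sum_x\psi(x)g(x),\qquad
\bias_d(\psi)=\max_{|S|\le d}|\ip{\psi}{x^S}|.
\]
The next lemma is standard. We need its witness to have a short description.

\begin{lemma}
\label{lem:witness}
Let $W\ge1$, $\eta\in(0,1)$ and $m=\lceil16TW^2/\eta^2\rceil$. For every $g:\cA\to[0,1]$ there is a signed measure $\psi$ on $\cA$ with $\|\psi\|_1\le1$, whose values are integer multiples of $1/m$, such that
\[
\ip{\psi}{g}\ \ge\ \err_{d,W}(g)-\eta+W\bias_d(\psi).
\]
\end{lemma}
\begin{proof}
If $\err_{d,W}(g)=0$, take $\psi=0$. Otherwise the minimax theorem gives $\psi^*$ with $\|\psi^*\|_1=1$ and
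$\err_{d,W}(g)=\min_{p\in\cP(d,W)}\ip{\psi^*}{g-p}=\ip{\psi^*}{g}-W\bias_d(\psi^*)$.
Draw $m$ points from $|\psi^*|$, and give each the mass $1/m$ with the sign of $\psi^*$. Call the result $\psi$. By Hoeffding's inequality, $\psi$ and $\psi^*$ agree to within $\eta/(2W)$ on $g$ and on all monomials, except with probability at most $2(2^T+1)e^{-2T}<1$.
\end{proof}

Finally, for $a\in[-1,1]^T$ and $z\in\mathbb{C}^T$, let $L_a(z)=\prod_{t=1}^T(1+a_tz_t)$. Lower bounds on $L_a$ at two opposite streams control it on the whole line through them.

\begin{lemma}
\label{lem:line}
Let $x\in\cube$ and suppose that $L_a(x),L_a(-x)\ge e^{-b}$. Then $\sum_ta_t^2\le2b$, we have $0\le L_a(\rho x)\le e^b$ for $\rho\in[0,1]$, and $|L_a(\zeta x)|\le\exp(b|\zeta|+b|\zeta|^2)$ for $\zeta\in\mathbb{C}$.
\end{lemma}
\begin{proof}
We use $1+u\le e^u$ throughout. The two hypotheses give $|\sum_ta_tx_t|\le b$, and hence the second claim. Their product gives $e^{-2b}\le\prod_t(1-a_t^2)\le\exp(-\sum_ta_t^2)$. Lastly,
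$|L_a(\zeta x)|^2=\prod_t\big(1+2\operatorname{Re}(\zeta)a_tx_t+|\zeta|^2a_t^2\big)\le\exp(2b|\zeta|+2b|\zeta|^2)$.
\end{proof}

\section{The View of an Efficient Intruder}
\label{sec:structure}

In this section we fix a constant $\gamma\in(0,1)$ and an efficient, computationally $\eps$-locally pan-private algorithm with $\eps\le\Lambda^{1-\gamma}$. A \emph{test} consists of a device and a randomized circuit $A$ that maps its state sequence to a bit. For $z\in[-1,1]^T$, let
\[
F(z)=\E[A(\St(x))],\qquad\text{where $x_1,\ldots,x_T$ are independent and $\E x_t=z_t$.}
\]
We call $F$ the \emph{acceptance function} of the test. For $x\in\cube$, the value $F(\rho x)$ is the acceptance probability on a noisy copy of $x$. Given an accuracy parameter $H$ with $\lambda\le H\le\poly(\lambda)$, set
\begin{equation}
\label{eq:params}
k=\left\lceil\frac{4\ln H}{\gamma\ln\Lambda}\right\rceil,\qquad d=5k.
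\end{equation}
Then $d=O(\Lambda/\ln\Lambda)$ and $\Lambda^k\ge H^{4/\gamma}$, and $\Lambda^d\le H^{21/\gamma}$ for large $\lambda$. We will prove the following theorem.

\begin{theorem}
\label{thm:structure}
For every polynomial $q$ and all large $\lambda$, the acceptance function of every test of size at most $q(\lambda)$ is within $1/H$, on all of $\cube$, of a polynomial in $\cP(d,\Lambda^d)$.
\end{theorem}

Note that $q$ affects only how large $\lambda$ must be. The proof applies one lemma twice. The first application expresses $F(x)$ through very noisy copies of $x$. The second shows that, on very noisy streams, $F$ is close to a polynomial of constant weight.

\subsection{From Privacy to a Martingale}

The lemma says that a linear functional is small on $F$ if it is small on well-behaved products $L_a$.

\begin{lemma}
\label{lem:key}
For every polynomial $q$ and all large $\lambda$, the following holds. Let $F$ be the acceptance function of a test of size at most $q(\lambda)$. Let $\cX=-\cX$ be a nonempty set of $m\le q(\lambda)$ streams, and let $R=\lceil2me^\eps\rceil$. Let $\psi$ be a signed measure on $\{\rho x:x\in\cX,\ \rho\in[0,1]\}$ with $\|\psi\|_1\le1$, whose support and values are rational and can be listed in $q(\lambda)$ bits. Then there is a martingale difference sequence $a=(a_1,\ldots,a_T)$ with values in $[-1,1]$ such that
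\[
|\ip{\psi}{F}|\ \le\ 2\,\E\big[\,|\ip{\psi}{L_a}|\cdot\one_G\big]+\frac1{q(\lambda)},
\qquad\text{where } G=\{L_a(x)\ge1/R\text{ for all }x\in\cX\}.
\]
\end{lemma}

Since $q$ can be enlarged, the additive term can be made any inverse polynomial.

\begin{proof}
We construct an intruder who reads the states in order and computes numbers $a_t$ and a wealth $w_t\ge0$. Let $\xi$ be the reciprocal of a polynomially large integer, to be chosen at the end, and let $\kappa=(4R+4)\xi$. We will have $(T+1)\kappa\le1$.

\paragraph{Values and labels.}
For a history $h_t=(s_0,\ldots,s_t)$, let $V_t(h_t;z)$ be the probability that the test accepts when the device is continued from $h_t$ on independent inputs with means $z_{t+1},\ldots,z_T$. Then $\E V_0(s_0;z)=F(z)$, the value $V_T$ does not depend on $z$, and
\begin{equation}
\label{eq:backward}
V_{t-1}(h_{t-1};z)=\frac12\sum_{\sigma=\pm1}(1+\sigma z_t)\,\E_{s\sim K_\sigma}V_t(h_{t-1},s;z),
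\end{equation}
where $K_\sigma$ denotes the law of $\St_t(\sigma;s_{t-1})$. Put
\[
L_t(z)=\prod_{i\le t}(1+a_iz_i),\qquad Y_t=\sum_z\psi(z)L_t(z)V_t(h_t;z).
\]
The intruder performs step $t$ only if $L_{t-1}(x)\ge1/R$ for all $x\in\cX$. In that case Lemma~\ref{lem:line} gives $0\le L_{t-1}\le R$ on the support of $\psi$. For a possible next state $s$, define two numbers in $[-R,R]$:
\[
y(s)=\sum_z\psi(z)L_{t-1}(z)V_t(h_{t-1},s;z),\qquad
u(s)=\sum_z\psi(z)L_{t-1}(z)\,z_t\,V_t(h_{t-1},s;z).
\]
By the definition of $Y_t$ and by \eqref{eq:backward},
\begin{equation}
\label{eq:Y}
Y_t=y(s_t)+a_tu(s_t),\qquad Y_{t-1}=\frac12\sum_{\sigma=\pm1}\E_{s\sim K_\sigma}[y(s)+\sigma u(s)].
\end{equation}

There is a deterministic polynomial-size circuit that computes $\hat V_t(h;z)\in[0,1]$ within $\xi/(2R)$ of $V_t(h;z)$, for all $t$, all $h$, and all $z$ in the support of $\psi$. Indeed, we can average polynomially many simulated continuations, take a union bound over the $2^{\poly(\lambda)}$ arguments, and fix the coins. The \emph{label} $j(s)=(j_1,j_2)$ is obtained by computing $(y(s),u(s))$ with $\hat V$ in place of $V$ and rounding to the nearest multiples of $\xi$. Each coordinate of the label lies in $[-R,R]$ and is within $\xi$ of the true value. There are at most $(2R/\xi+1)^2$ labels.

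Since there are polynomially many labels, polynomially many samples from $K_\sigma$ give an empirical label distribution $\pi_\sigma$ that is within total variation distance $\xi$ of the true one. Again we fix the coins so that this holds for every history. We do so for $t=1,2,\ldots$ in turn, which is possible because the label map at step $t$ depends only on the history and on coins fixed earlier. The number of samples depends only on $R$, $\xi$ and the length of a history. The intruder is given in Algorithm~\ref{alg:intruder}. Each step uses earlier steps only through the stored rationals $a_1,\ldots,a_{t-1},w_{t-1}$, which have polynomially many bits. So the intruder is a deterministic circuit, whose size is bounded by a polynomial depending only on $q$, $\xi$ and the algorithm.

\begin{algorithm}[ht]
\caption{The betting intruder}\label{alg:intruder}
\begin{algorithmic}[1]
\Require states $s_0,\ldots,s_T$
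\State $w_0=|\sum_z\psi(z)\hat V_0(s_0;z)|$
\For{$t=1,\ldots,T$}
  \State Compute $\pi_{+1},\pi_{-1}$ from $h_{t-1}$, and let $\pi=(\pi_{+1}+\pi_{-1})/2$
  \For{each label $j$ with $\pi(j)>0$}
     \State $a(j)=(\pi_{+1}(j)-\pi_{-1}(j))/(2\pi(j))$ \Comment{so $\pi_\sigma(j)=(1+\sigma a(j))\pi(j)$}
     \State $g(j)=|j_1+a(j)j_2|+(t+1)\kappa-2\xi$ \Comment{so $g(j)>0$}
  \EndFor
  \State \textbf{if} $\pi(j(s_t))=0$ \textbf{then} abort
  \State $a_t=a(j(s_t))$; \quad $w_t=w_{t-1}\cdot g(j(s_t))/\sum_j\pi(j)g(j)$
  \State \textbf{if} $L_t(x)<1/R$ for some $x\in\cX$ \textbf{then} \emph{flag} every such $x$ and stop
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\tau$ be the last completed step, and set $a_t=0$ for $t>\tau$. For $x\in\cX$, let $B_x=w_\tau$ if $x$ is flagged, and $B_x=0$ otherwise.

\paragraph{The wealth is dominated by $|Y_t|$.}
We claim that for all $t\le\tau$,
\begin{equation}
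\label{eq:invariant}
w_t\le|Y_t|+(t+1)\kappa\le3R.
\end{equation}
The second inequality follows from $|Y_t|\le2R$. The first is clear for $t=0$. For $t\ge1$,
\[
\sum_j\pi(j)\,(j_1+a(j)j_2)=\frac12\sum_{\sigma=\pm1}\sum_j\pi_\sigma(j)\,(j_1+\sigma j_2).
\]
Replacing $\pi_\sigma$ by the true label distribution changes the right side by at most $4R\xi$. Replacing the labels by $(y,u)$ changes it by at most $2\xi$ more, and gives $Y_{t-1}$ by \eqref{eq:Y}. Hence, by the triangle inequality and induction,
\[
\sum_j\pi(j)g(j)\ \ge\ |Y_{t-1}|-(4R+2)\xi+(t+1)\kappa-2\xi\ =\ |Y_{t-1}|+t\kappa\ \ge\ w_{t-1}.
\]
It follows that $w_t\le g(j(s_t))$, and $g(j(s_t))\le|Y_t|+(t+1)\kappa$ by \eqref{eq:Y}.

\paragraph{Idealized runs.}
For $x\in\cube$, the \emph{idealized run} on $x$ modifies the real one as follows. At each step that the intruder performs, first draw a label from $\pi_{x_t}$, and then draw $s_t$ from $K_{x_t}$ conditioned on having this label. This is well defined because the label occurred in a sample from $K_{x_t}$. The intruder never aborts in an idealized run. Each step is changed by at most $\xi$ in total variation, so the real and idealized runs are within distance $T\xi$. Write $\tilde\E_x$ for expectation in the idealized run on $x$, and $\tilde\E$ for its average over a uniform $x\in\cube$. The number $\omega=\E w_0$ is the same in all runs.

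Under $\tilde\E$, the label at step $t$ has law $\pi$ given the history. Since $\sum_j\pi(j)a(j)=0$, the sequence $a$ is a martingale difference sequence. This is the sequence in the statement of the lemma. The wealth is a martingale as well, so $\tilde\E w_\tau=\omega$.

Under $\tilde\E_x$, the label has law $(1+x_ta(j))\pi(j)$. Thus $L_t(x)>0$, and $w_t/L_t(x)$ is a supermartingale because
\[
\sum_{j:\,\pi_{x_t}(j)>0}\pi_{x_t}(j)\,\frac{g(j)}{1+x_ta(j)}\ \le\ \sum_j\pi(j)g(j).
\]
A stream $x\in\cX$ is flagged only if $L_\tau(x)<1/R$. Therefore $\tilde\E_xB_x\le\frac1R\,\tilde\E_x[w_\tau/L_\tau(x)]\le\omega/R$.

\paragraph{Using privacy.}
The function $B_x/(3R)$ takes values in $[0,1]$ and has a polynomial-size circuit. We apply \eqref{eq:privacy} to compare the real run on a uniform stream with the real run on $x$, and then pass to idealized runs on both sides. This gives
\[
\tilde\E B_x\ \le\ e^\eps\omega/R+3R(\delta+2e^\eps T\xi).
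\]
If no stream is flagged in an idealized run, then $\tau=T$ and $G$ holds. Also $|Y_T|\le|\ip{\psi}{L_a}|$, since $V_T\in[0,1]$ does not depend on $z$. We now use \eqref{eq:invariant}, sum over $x\in\cX$, and recall that $me^\eps/R\le1/2$:
\[
\omega=\tilde\E w_\tau\ \le\ \frac\omega2+3Rm(\delta+2e^\eps T\xi)+\tilde\E\big[|\ip{\psi}{L_a}|\one_G\big]+(T+1)\kappa.
\]
Finally $|\ip{\psi}{F}|=|\E Y_0|\le\omega+\xi$. So the claimed inequality holds with additive term
\[
\xi+12Rme^\eps T\xi+2(T+1)\kappa+6Rm\delta.
\]
As $R,m,e^\eps,T\le\poly(\lambda)$, we can choose $\xi$ so that the first three terms sum to at most $1/(2q)$. This fixes the size of the intruder and hence the negligible function $\delta$. The last term is then at most $1/(2q)$ for large $\lambda$.
\end{proof}

\subsection{Extrapolating from Noisy Streams}

From now on $F$ is the acceptance function of a test whose size is bounded by a fixed polynomial, and $\lambda$ is large. Let $\rho_*=1/\lceil\Lambda^3\rceil$ and $\rho_i=i\rho_*/k$ for $i=0,\ldots,k$. Let $c_i=\prod_{i'\ne i}\frac{1-\rho_{i'}}{\rho_i-\rho_{i'}}$ be the Lagrange coefficients for extrapolating from these nodes to the point $1$. They satisfy
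\begin{equation}
\label{eq:Gamma}
\Gamma:=\sum_{i=0}^k|c_i|\ \le\ \sum_{i=0}^k\frac{(k/\rho_*)^k}{i!\,(k-i)!}\ \le\ (2e/\rho_*)^k\ \le\ \Lambda^{4k}\ \le\ \poly(\lambda).
\end{equation}

\begin{lemma}
\label{lem:extrapolate}
For every $x\in\cube$, we have $|F(x)-\sum_ic_iF(\rho_ix)|\le5H^{-3/2}$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:key} with $\cX=\{x,-x\}$, and with the measure that has mass $1/(1+\Gamma)$ at $x$ and mass $-c_i/(1+\Gamma)$ at $\rho_ix$. Here $\ln R\le b:=\eps+\ln6$. Since $b\le2\Lambda^{1-\gamma}$ and $k\ge\Lambda/\ln\Lambda$, we have $4e^4b/k\le\Lambda^{-3\gamma/4}$ for large $\lambda$. In particular $r:=\sqrt{k/b}\ge2$.

Suppose that $G$ holds, and let $\phi(\zeta)=L_a(\zeta x)$. By Lemma~\ref{lem:line}, $|\phi|\le e^{2br^2}=e^{2k}$ on the circle $|\zeta|=r$. With $Q(\zeta)=\prod_i(\zeta-\rho_i)$, the residue theorem gives Hermite's formula
\[
\phi(1)-\sum_ic_i\phi(\rho_i)=\frac1{2\pi\mathrm{i}}\oint_{|\zeta|=r}\frac{Q(1)}{Q(\zeta)}\cdot\frac{\phi(\zeta)}{\zeta-1}\,d\zeta .
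\]
We have $|Q(1)|\le1$, and on the circle $|Q(\zeta)|\ge(r/2)^{k}$ and $|\zeta-1|\ge r/2$. So the left side has absolute value at most
\[
2\,(2e^2/r)^k=2\,(4e^4b/k)^{k/2}\le2\Lambda^{-3\gamma k/8}\le2H^{-3/2}.
\]
Multiplying the conclusion of Lemma~\ref{lem:key} by $1+\Gamma$ gives the bound $4H^{-3/2}+(1+\Gamma)/q$. By \eqref{eq:Gamma}, we may take $q\ge(1+\Gamma)H^{3/2}$.
\end{proof}

It matters here that $\cX$ has only two elements. This keeps $b$ well below $\Lambda$, and accounts for the factor $\log\log\lambda$ in the degree.

\subsection{Approximating the Test on Noisy Streams}

We need a moment bound for polynomials in a martingale, which we prove in Appendix~\ref{app:moment}.

\begin{lemma}
\label{lem:moment}
Let $a_1,\ldots,a_T$ be a martingale difference sequence that always satisfies $\sum_ta_t^2\le B$. For every $\ell\ge0$ and all real numbers $\theta_S$ with $|\theta_S|\le\beta$,
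\[
\E\Big|\sum_{|S|=\ell}\theta_Sa^S\Big|\ \le\ \beta\,\big(e(2+\ln T)\sqrt B\big)^\ell .
\]
\end{lemma}

\begin{lemma}
\label{lem:noisy}
Let $\rho\in\{\rho_0,\ldots,\rho_k\}$, and define $F_\rho(x)=F(\rho x)$ on $\cube$. Then $\err_{d,4}(F_\rho)\le2\Lambda^{-d}$.
\end{lemma}
\begin{proof}
Let $\eta=\Lambda^{-d}\ge1/\poly(\lambda)$. Take $\psi$ from Lemma~\ref{lem:witness} with $g=F_\rho$ and $W=4$, and let $\beta=\bias_d(\psi)$. It suffices to show that $\ip{\psi}{F_\rho}\le4\beta+\eta$, and we may assume $\psi\neq0$.

Let $\cX$ consist of the support of $\psi$ and its negation. We apply Lemma~\ref{lem:key} to the image of $\psi$ under $x\mapsto\rho x$, with additive term at most $\eta/2$. This gives
\[
\ip{\psi}{F_\rho}\le2\,\E\Big[\one_G\sum_{\ell\ge0}\rho^\ell|Z_\ell|\Big]+\frac\eta2,
\qquad\text{where } Z_\ell=\sum_{|S|=\ell}\ip{\psi}{x^S}\,a^S .
\]
Since $R\le\poly(\lambda)$, on $G$ the hypothesis of Lemma~\ref{lem:line} holds with $b=\Lambda^2$ for every $x\in\cX$.

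First consider $\ell>d$. The number $Z_\ell$ is the coefficient of $\zeta^\ell$ in $\sum_x\psi(x)L_a(\zeta x)$. On $G$, this polynomial is bounded by $e^2$ on the circle $|\zeta|=\Lambda^{-2}$, so Cauchy's estimate gives $|Z_\ell|\le e^2\Lambda^{2\ell}$. As $\rho\le\Lambda^{-3}$, these levels contribute at most $e^2\sum_{\ell>d}\Lambda^{-\ell}\le\eta/4$ to the expectation.

Next consider $\ell\le d$. Let $a'_t=a_t\cdot\one[\sum_{i<t}a_i^2\le2\Lambda^2]$. This is a martingale difference sequence with $\sum_t(a'_t)^2\le2\Lambda^2+1$, and $a'=a$ on $G$. Since $\ln T=O(\Lambda)$, we have $\rho\cdot e(2+\ln T)\sqrt{2\Lambda^2+1}\le1/2$ for large $\lambda$. Lemma~\ref{lem:moment} applied to $a'$ then gives $\rho^\ell\,\E[\one_G|Z_\ell|]\le2^{-\ell}\beta$. These levels contribute at most $2\beta$.

Altogether $\ip{\psi}{F_\rho}\le2(2\beta+\eta/4)+\eta/2=4\beta+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
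Let $p_i\in\cP(d,4)$ approximate $F_{\rho_i}$ as in Lemma~\ref{lem:noisy}, and let $p=\sum_ic_ip_i$. By \eqref{eq:Gamma}, its weight is at most $4\Lambda^{4k}\le\Lambda^d$. By Lemma~\ref{lem:extrapolate}, it differs from $F$ on $\cube$ by at most
$5H^{-3/2}+2\Gamma\Lambda^{-5k}\le5H^{-3/2}+2H^{-4}\le1/H$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:structure} does not extend to $\eps=\Lambda$. Let $T=\lfloor\Lambda\rfloor$, store a randomized response with parameter $1$ of every bit, and test the parity of the responses. Then $F(x)=\frac12+\frac12\tanh(\frac12)^T\,x_1\cdots x_T$, which is at distance at least $1/(2\lambda)$ from every polynomial of degree less than $T$.
\end{remark}

\section{Two Algorithms}
\label{sec:algs}

In this section we describe the two algorithms that appear in the dichotomy. Both are assembled from standard parts.

\subsection{Estimating Polynomials by Sampled Randomized Response}

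Randomized response with parameter $\eps'$ keeps a bit with probability $e^{\eps'}/(1+e^{\eps'})$ and flips it otherwise. Its output on $x_t$ has mean $\tanh(\eps'/2)\,x_t$. Algorithm~\ref{alg:rr} applies it to the variables of one monomial.

\begin{algorithm}[ht]
\caption{Sampled randomized response, client algorithm}\label{alg:rr}
\begin{algorithmic}[1]
\Require $\eps'$, $d$, a list of pairs $(\sigma,S)$ with $\sigma=\pm1$ and $|S|\le d$, stream $x$
\State Before reading $x_1$, store a uniformly random entry $(\sigma,S)$ of the list
\For{$t=1,\ldots,T$}
\State \textbf{if} $t\in S$ \textbf{then} store a randomized response $y_t$ of $x_t$ with parameter $\eps'/d$
\EndFor
\State \textbf{Return} $\sigma\prod_{t\in S}\big(y_t/\tanh(\eps'/(2d))\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:rr}
Let $d,W\ge1$ and $\eps',\eta\in(0,1]$. For every statistic $f$ there is a list of length $\lceil16TW^2/\eta^2\rceil$ for which Algorithm~\ref{alg:rr} is $\eps'$-locally pan-private and, on $N$ devices, has relative error at most
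\[
\err_{d,W}(f)+\eta+W(3d/\eps')^d/\sqrt N .
\]
\end{theorem}
\begin{proof}
The states and the message are functions of $(\sigma,S)$, which is independent of $x$, and of at most $d$ randomized responses. Privacy follows by composition, against the server as well as the intruder.

Let $p\in\cP(d,W)$ be a best approximation of $f$. If $p=0$ the server outputs $0$. Otherwise, following \citet{BS92}, we draw each entry of the list by choosing $S$ with probability $|p_S|/\|p\|$ and letting $\sigma$ be the sign of $p_S$. Let $p'(x)$ be the average of $\|p\|\sigma x^S$ over the list. By Hoeffding's inequality and a union bound over $\cube$, some list has $|p'-p|\le\eta$ everywhere. The server multiplies the messages by $\|p\|$ and adds them. The summands are independent and have means $p'(x^{(i)})$. They are bounded by $W(3d/\eps')^d$, since $\tanh(\eps'/(2d))\ge\eps'/(3d)$. Bounding the expected deviation by the standard deviation completes the proof.
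\end{proof}

\subsection{Estimating Any Statistic with Public-Key Encryption}

A device could encrypt every bit of its stream, but this would give the stream to the server. Garbled circuits fix this, in the manner of \citet{FKN94}. We use the following consequence of one-way functions \citep{Yao86,AIK06}. From a circuit $g$ one can efficiently sample a string $\tilde g$ and two equal-length keys for each input wire. Given $\tilde g$ and the keys selected by an input $v$, one can efficiently compute $g(v)$. Moreover, this data is computationally indistinguishable from the output of an efficient simulator that is given only $g$ and $g(v)$.

\begin{theorem}
\label{thm:garble}
Suppose that public-key encryption exists. Let $f:\cube\to[0,1]$ be efficiently computable and let $\eps_0\in(0,1]$ be a constant. Then there is an efficient, computationally $0$-locally pan-private algorithm for $f$ with relative error $O(1/(\eps_0\sqrt n))$, whose messages are computationally $\eps_0$-locally differentially private against the server. It is uniform if $f$ and the encryption scheme are.
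\end{theorem}
\begin{proof}
Let $g(x,r)$ use the coins $r$ to draw a bit with mean $f(x)$, and then output a randomized response of that bit with parameter $\eps_0$. The procedure $\Init$ generates an encryption key pair. Before reading $x_1$, the device garbles $g$ and draws $r$; this is possible because public-key encryption implies one-way functions. It stores $\tilde g$, the wire keys selected by $r$, and both wire keys for each $x_t$. At step $t$ it appends to its state an encryption of the wire key selected by $x_t$. Its message consists of $\tilde g$, the keys for $r$, and the $T$ ciphertexts. The server decrypts, evaluates $g$, and removes the bias of randomized response, which gives the stated error.

Apart from the $T$ ciphertexts, the state sequence is generated independently of $x$ and without the secret key. Semantic security and a hybrid argument therefore make the state sequences on any two streams indistinguishable. The server's view can be efficiently generated from $\tilde g$ and the selected wire keys. So it can be simulated from $g(x,r)$, which is $\eps_0$-differentially private.
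\end{proof}

The state here has polynomial size. The algorithms of \citet{FMRT25} are far more compact for the statistics they treat.

\section{When Public-Key Encryption Is Necessary}
\label{sec:pke}

We now show that one of these two algorithms is always available. Fix a constant $\gamma\in(0,1)$, a statistic $f$, and an efficient algorithm $\Pi$ for $f$ on $n$ devices. Suppose that $\Pi$ has relative error $\alpha$ and is computationally $\eps$-locally pan-private with $\eps\le\Lambda^{1-\gamma}$. Let $M=\max\{n,\lambda\}$ and $H=M^5$, take $d$ from \eqref{eq:params}, and let $W=H\Lambda^d$. For large $\lambda$ we have $\Lambda^d\le M^{105/\gamma}$ and $W\le M^{110/\gamma}$.

\subsection{The Dichotomy}

\begin{theorem}
\label{thm:main}
Let $I$ be the set of $\lambda$ for which $\err_{d,W}(f)>\alpha+1/(2M)$, and let $\eps'\in(0,1]$ be a constant.
\begin{enumerate}
\item For all large $\lambda\notin I$, Algorithm~\ref{alg:rr} with a list of polynomial length is $\eps'$-locally pan-private and has relative error at most $\alpha+1/M$ on any $N\ge M^{450/\gamma}$ devices.
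\item There is a public-key encryption scheme on $I$.
\end{enumerate}
\end{theorem}

We have not tried to optimize the exponent. We first show how to encrypt, given two suitable distributions on streams.

\begin{lemma}
\label{lem:pke}
Let $I$ be any set of security parameters. Suppose that for $\lambda\in I$ there are efficiently samplable distributions $D_0,D_1$ on $\cA$ with
\begin{equation}
\label{eq:hard}
\E_{D_1}f-\E_{D_0}f\ge2\alpha+\frac1{2M},\qquad
\big|\E_{D_1}x^S-\E_{D_0}x^S\big|\le\frac4W\quad\text{for all }|S|\le d.
\end{equation}
Then there is a public-key encryption scheme on $I$. It is uniform if $\Pi$ and the samplers are.
\end{lemma}
\begin{proof}
Let $\mu_b$ be the expectation of $\hat S/n$ when $\Pi$ is run on $n$ independent streams from $D_b$. Accuracy gives $|\mu_b-\E_{D_b}f|\le\alpha$, and so $\mu_1-\mu_0\ge1/(2M)$. Let $r=\lambda M^2$. We start with the following weak scheme.
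\begin{description}
\item[Key generation] Run $\Init$ independently $r$ times. The strings $pk$ form the public key, and the strings $sk$ form the private key. Separately, estimate each $\mu_b$ by the average over $r$ fresh runs of $\Pi$, and publish the midpoint $\bar\mu$ of the two estimates.
\item[Encryption] To encrypt $b$, simulate $n$ devices for each of the $r$ strings $pk$, on independent streams from $D_b$. The ciphertext consists of the $rn$ messages.
\item[Decryption] Run $\Est$ on each of the $r$ groups of messages. Output $1$ if the average of the values $\hat S/n$ exceeds $\bar\mu$, and $0$ otherwise.
\end{description}
By Hoeffding's inequality, each of the three averages is less than $1/(8M)$ away from its mean, except with probability $2e^{-\lambda/32}$. When all three are, decryption is correct.

For security, let $F$ be the acceptance function of any efficient test, and let $p$ be the polynomial from Theorem~\ref{thm:structure}. For large $\lambda\in I$,
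\begin{equation}
\label{eq:single}
|\E_{D_1}F-\E_{D_0}F|\ \le\ \frac2H+\|p\|\cdot\frac4W\ \le\ \frac6H .
\end{equation}
We pass from an encryption of $0$ to an encryption of $1$ by changing the $rn$ streams from $D_0$ to $D_1$ one at a time. The state sequence of the device being changed includes the string $pk$ of its group. Given that sequence, one can efficiently generate the rest of the public key and the whole ciphertext. So an adversary applied to two adjacent hybrids is an efficient test, and by \eqref{eq:single} its total advantage is at most $6rn/H\le6/M$.

In particular, no efficient adversary predicts a uniform plaintext with probability above $3/4$ for large $\lambda\in I$. The final scheme writes the plaintext as the XOR of $\lambda$ random bits, and encrypts each under an independent key of the weak scheme. Its decryption error is still negligible, and it is secure by Lemma~\ref{lem:xor}.
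\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=1/(4M)$. For large $\lambda$ we have $3d/\eps'\le\Lambda$, and so $W(3d/\eps')^d\le M^{215/\gamma}\le\eta\sqrt N$. For $\lambda\notin I$, Theorem~\ref{thm:rr} now gives relative error at most $(\alpha+2\eta)+\eta+\eta$. This is the first claim.

For $\lambda\in I$, Lemma~\ref{lem:witness} gives a measure $\psi$ with a polynomial-size description such that $\ip{\psi}{f}\ge\alpha+\eta+W\beta$, where $\beta=\bias_d(\psi)$. Since $\ip{\psi}{f}\le1$, we have $\beta\le1/W$. The masses of the positive and negative parts of $\psi$ sum to at most $1$, and they differ by at most $\beta$ (take $S=\emptyset$). Scale down the heavier part until the masses agree. Then add the same point mass in $\cA$ to both parts, so that each has mass $1/2$. This yields distributions $D_1,D_0$ such that $\psi'=(D_1-D_0)/2$ satisfies $\|\psi'-\psi\|_1\le\beta$. Thus $\ip{\psi'}{f}\ge\alpha+\eta$ and $\bias_d(\psi')\le2/W$, which is \eqref{eq:hard}. Both distributions have polynomial-size support, so circuits can sample them, and Lemma~\ref{lem:pke} applies.
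\end{proof}

In two cases the second alternative can be ruled out with no assumption. The first of them shows that no cryptographic tool, however strong, enlarges the class of statistics that can be estimated unless the server keeps a secret.

\begin{corollary}
\label{cor:uncond}
The set $I$ in Theorem~\ref{thm:main} is finite, so that the first conclusion holds for all large $\lambda$, in each of the following cases.
\begin{enumerate}
\item[(a)] $\Est$ does not use $sk$.
\item[(b)] $\Pi$ is $(\eps,\delta)$-locally pan-private for a negligible $\delta$. Here $\Pi$ may have any finite state space and need not be efficient.
\end{enumerate}
\end{corollary}
\begin{proof}
For large $\lambda\in I$, the weak scheme in Lemma~\ref{lem:pke} decrypts correctly with probability $1-o(1)$, while an efficient adversary has advantage at most $6/M$. In case (a), decryption is itself an efficient adversary, which is a contradiction. For case (b), note that Section~\ref{sec:structure} uses the efficiency of the algorithm and of the test only in order to invoke \eqref{eq:privacy} for the intruder. Now \eqref{eq:privacy} holds for all functions, so the bound $6/M$ holds for unbounded adversaries. But the ciphertext is independent of the private key given the public key. An unbounded adversary can therefore sample a private key from its conditional distribution and decrypt as well as the key holder does.
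\end{proof}

Call $f$ \emph{simple} if for every constant $\alpha>0$ there is a constant $c$ such that, for all large $\lambda$, $f$ is within $\alpha$ of a polynomial of degree at most $c\ln\lambda/\ln\ln\lambda$ and weight at most $\lambda^c$. Call $f$ \emph{estimable} under a notion of privacy if for every constant $\alpha>0$, some efficient algorithm that satisfies this notion has relative error $\alpha$ on polynomially many devices for all large $\lambda$.

\begin{corollary}
\label{cor:class}
Let $\eps>0$ be a constant. A statistic $f$ is estimable under $\eps$-local pan-privacy if and only if it is simple, and the same holds for $(\eps,\delta)$-local pan-privacy with negligible $\delta$. If $f$ is not simple but is estimable under computational $\eps$-local pan-privacy, then non-uniform infinitely-often public-key encryption exists. If public-key encryption exists, every efficiently computable $f$ is estimable in this sense.
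\end{corollary}
\begin{proof}
For simple $f$, use Theorem~\ref{thm:rr} with $\eps'=\min\{\eps,1\}$, noting that $(3d/\eps')^d\le\poly(\lambda)$ when $d=O(\ln\lambda/\ln\ln\lambda)$. Suppose instead that the definition of simplicity fails at $\alpha_0$. Then $I$ is infinite for every algorithm with relative error $\alpha_0/2$ on polynomially many devices, and Corollary~\ref{cor:uncond}(b) and Theorem~\ref{thm:main} apply. The last claim is Theorem~\ref{thm:garble}.
\end{proof}

\subsection{The Threshold for Counting and Histograms}

The statistic underlying \cnz\ is the OR of the stream. Each bucket of a histogram of event counts is likewise a Boolean function of the number of events. For such functions, the distributions $D_0$ and $D_1$ can be computed in polynomial time.

We use two results of \citet{NS94}. For each constant error, the OR of $T$ bits has an approximating polynomial of degree $O(\sqrt T)$. A polynomial within $1/3$ of a Boolean function of sensitivity $s$ has degree at least $\sqrt{s/6}$.

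\begin{theorem}
\label{thm:count}
Let $T_*=(\ln\lambda/\ln\ln\lambda)^2$, and let $T\le\poly(\lambda)$ be computable in time $\poly(\lambda)$.
\begin{enumerate}
\item If $T=O(T_*)$, then \cnz\ is estimable under $\eps$-local pan-privacy for every constant $\eps>0$.
\item Let $T=\omega(T_*)$ and $0\le\eps\le\Lambda^{1-\gamma}$, and fix $\alpha\in(0,1/3)$. Let $f:\cube\to\{0,1\}$ be a non-constant, polynomial-time computable function of the number of events. Then a uniform, computationally $\eps$-locally pan-private algorithm for $f$ with relative error $\alpha$ on polynomially many devices exists if and only if standard public-key encryption exists.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, take a polynomial of degree $O(\sqrt T)$ that approximates OR to the desired constant error. It is bounded by $2$ on $\cube$, so its coefficients are at most $2$ in absolute value. Its weight is therefore at most $2(T+1)^{O(\sqrt T)}\le\poly(\lambda)$. Thus OR is simple, and Corollary~\ref{cor:class} applies.

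For the second claim, one direction is Theorem~\ref{thm:garble}. For the other, $f$ differs on two consecutive counts, so its sensitivity is at least $T/2$. Hence no polynomial of degree $D=\lfloor\sqrt T/4\rfloor$ is within $1/3$ of $f$. By linear programming duality, there are distributions $D_0,D_1$ that agree on all monomials of degree at most $D$ and have $\E_{D_1}f-\E_{D_0}f\ge2/3$. Averaging over permutations of the time steps preserves both properties, so we may take them to be permutation invariant. Two such distributions agree on these monomials exactly when their event counts have the same first $D$ moments. A suitable pair can therefore be found in polynomial time, by solving a linear program whose $2(T+1)$ variables are the probabilities of the counts.

Since $T=\omega(T_*)$ and $d=O(\sqrt{T_*})$, we have $D\ge d$ for large $\lambda$. Also $2/3\ge2\alpha+1/(2M)$ for large $\lambda$. So \eqref{eq:hard} holds for all large $\lambda$, and Lemma~\ref{lem:pke} gives a uniform scheme.
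\end{proof}

The accuracy assumed by \citet{FMRT25}, namely error at most $n/4$ with overwhelming probability, implies relative error $0.3$ and is thus covered by the second claim.

\section{Conclusions}
\label{sec:conc}

We have classified statistics by the cryptography they need under local pan-privacy. With polynomially many devices there are two classes. Statistics that are close to polynomials of small degree and weight can be estimated by randomized response. Estimating any other statistic already gives public-key encryption, in general non-uniform and infinitely-often, and public-key encryption in turn handles every efficiently computable statistic.

Some questions remain. Our simulation loses a large polynomial factor in the number of devices, and we do not know whether one-way functions can save a polynomial factor. For $\eps=\Theta(\log\lambda)$ the class of statistics that need no cryptography is larger, and it would be interesting to prove a dichotomy there too. Finally, our intruder compares each stream with a uniformly random one. We do not know the classification when privacy is required only among a restricted set of streams.

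\appendix
\section{On the Moments of Polynomials in a Martingale}
\label{app:moment}

In this appendix we prove Lemma~\ref{lem:moment}, by an induction on the level as in \citet{GTW21}. We use the square function inequality of \citet{Burk88}: for a real martingale difference sequence $\Delta_t$ and $\nu\ge2$,
\[
\Big\|\sum_t\Delta_t\Big\|_\nu\le(\nu-1)\,\Big\|\Big(\sum_t\Delta_t^2\Big)^{1/2}\Big\|_\nu .
\]

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\nu=2+\ln T$. We show by induction on $\ell$ that every sum $X=\sum_{|S|=\ell}\theta_Sa^S$ with $|\theta_S|\le\beta$ has $\|X\|_\nu\le\beta(e\nu\sqrt B)^\ell$. This suffices, since $\E|X|\le\|X\|_\nu$. The case $\ell=0$ is immediate. For $\ell\ge1$, we group the sets $S$ by their largest element and write
\[
X=\sum_{t=1}^Ta_tX_t,\qquad X_t=\sum_{S\subseteq\{1,\ldots,t-1\},\ |S|=\ell-1}\theta_{S\cup\{t\}}\,a^S .
\]
Each $X_t$ is determined by $a_1,\ldots,a_{t-1}$, so the terms $a_tX_t$ form a martingale difference sequence. Their squares sum to at most $B\max_tX_t^2$. Therefore
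\[
\|X\|_\nu\ \le\ \nu\sqrt B\,\big\|\max_t|X_t|\big\|_\nu\ \le\ \nu\sqrt B\;T^{1/\nu}\max_t\|X_t\|_\nu .
\]
Now $T^{1/\nu}\le e$, and each $X_t$ is a sum of the same form at level $\ell-1$. This completes the induction.
\end{proof}

\end{document}
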